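# A verdict is not a reason: Limits of observation selection for safeguards

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safeguard can know that an action must be refused without knowing any reason that it may soundly report. Alglave and Cousot show that choosing observation services which determine the verdict is Set Cover. We study how far this extends when every refusal must carry a reason. Worlds, observations, and reasons are given as an explicit table of size $N$.

Deciding whether $k$ services suffice is W[4]-complete for the parameter $k$, and approximation within any constant factor is W[4]-hard. Both hold even when one service determines the verdict and all others are binary. The problem therefore has no parameterised reduction to Set Cover unless W[2] = W[4].

We then locate the limit of parameterised approximation. For every $\varepsilon>0$, a deterministic polynomial-time algorithm finds a solution with at most $C_\varepsilon^kN^\varepsilon$ services whenever $k$ suffice. A reduction of Marx supplies the converse: unless FPT = W[2], no fixed-parameter algorithm achieves $g(k)N^{\varepsilon(k)}$ for computable $g$ and computable $\varepsilon(k)\to0$. The algorithm applies to all monotone formulas of depth four with a conjunction at the top.

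## 1 Introduction

In the passport scenario of Alglave and Cousot [1], Oma edits a draft that an agent has already checked. Suppose that a service reports that the draft has changed. The safeguard correctly refuses to mark it ready, and Oma asks which check she must repeat. The safeguard may be unable to answer. Every world compatible with the report contains some stale evidence, yet no particular piece of evidence need be stale in all of them.

The semantics of [1] separates these two obligations. Its theorem *Safeguard decisions from observations* says when a given set of services supports sound rejection reasons. Its theorem *Selecting sufficient observations* shows that choosing services for the verdict alone is Set Cover, and is NP-complete. We ask whether the second theorem extends to the safeguards of the first.

NP-completeness extends at once, but it hides the difference between the two problems. The Set Cover characterisation gives more. It places verdict selection in W[2], and it lets a greedy algorithm find $O(k\log N)$ services whenever $k$ suffice. Under standard parameterised assumptions, both consequences fail for reasons. We determine what replaces them.

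### 1.1 The problem in brief

Fix a trace and a proposed event. A table lists the possible worlds, what each service observes in each world, and the rejection reasons true in each world. A set of services is *sufficient* when it determines the verdict. It is *explanatory* when every observation compatible with a rejection also determines a true reason.

**Contributions.** There are two principal results.

- *The level of the problem.* Selecting $k$ explanatory services is W[4]-complete, and remains W[4]-hard with any constant gap (Theorem 3.1). One service with a large range is enough for this. When all services are binary, the exact problem is W[2]-complete (Proposition 3.2).
- *The limit of approximation.* For each fixed $\varepsilon>0$, an explanatory set of size at most $C_\varepsilon^kN^\varepsilon$ can be found in polynomial time, where $k$ is the optimum (Theorem 4.1). Assuming FPT ≠ W[2], a computable exponent $\varepsilon(k)$ is achievable in fixed-parameter time exactly when it is bounded away from zero (Corollary 4.3).

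Both results use an equivalence between tables and monotone formulas of depth four (Lemma 2.4). The best earlier upper bound that we know for those formulas is a ratio of $\widetilde O(n^{1/3})$ at size $n$ [6]. Theorem 4.1 replaces $1/3$ by any positive constant when the optimum is $o(\log n)$. The earlier parameterised hardness of approximation that we know at this depth is for W[2] [11, 14]. Theorem 3.1 raises it to W[4] for constant ratios.

The lower half of Corollary 4.3 is Marx's reduction [14] with a larger hash range, and is a supporting result. All statements concern explicit tables and a service set chosen before any observation is made.

## 2 Observations and Reasons

### 2.1 Tables

A *table* $\mathcal T$ consists of:

- a finite set $R$ of worlds and a finite set $S$ of services;
- a value $\mathsf{observation}(a,w)$ for each $a\in S$ and $w\in R$;
- a finite set $\mathsf{Why}(w)$ of reasons for each $w\in R$.

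Its size $N\ge2$ is the length of its encoding. A world is *accepting* when $\mathsf{Why}(w)=\emptyset$, and *rejecting* otherwise. This agrees with [1], where $\mathsf{AcceptOK}$ fails exactly when some $\mathsf{Reason}$ judgment holds.

For $G\subseteq S$, two worlds lie in the same *$G$-class* when every service in $G$ returns the same value at both.

**Definition 2.1 (Sufficient and explanatory sets).** A set $G\subseteq S$ is *sufficient* when no $G$-class contains both an accepting and a rejecting world. It is *explanatory* when every $G$-class $V$ that contains a rejecting world satisfies
$$\bigcap_{w\in V}\mathsf{Why}(w)\ne\emptyset .$$
Write $\mathsf{opt}(\mathcal T)$ for the least size of an explanatory set, or $\infty$ if there is none.

The second condition is the one shown in [1] to characterise the existence of a total, observation-based safeguard with sound acceptances and sound reasons. Every explanatory set is sufficient.

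> *For Oma:* Let $w_0$ be the unedited world. Three possible edits make the following evidence stale: picture and form in $w_1$, form and confirmation in $w_2$, and confirmation and picture in $w_3$. A service reporting whether the draft changed is sufficient. It is not explanatory, although any two edited worlds share a reason. Adding any service that is not constant on $w_1,w_2,w_3$ gives an explanatory set. Thus no particular pair of edited worlds has to be distinguished.

**Lemma 2.2 (Realisation).** *Up to renaming reasons, every table is the table of a proposed event in the semantics of [1]. The instance needs no inference rules, a trace of two events, and only stale-witness reasons.*

*Informally.* The semantics places no restriction on the table, so lower bounds for tables are lower bounds for its safeguards.

### 2.2 Formulas

**Definition 2.3 (Depth-four formula).** Let $X$ be a finite set of variables. A *clause* is a subset of $X$, and an *alternative* is a set of clauses. A *formula* has a finite set $I$ of *conjuncts*, each with a nonempty set $\Psi_i$ of alternatives:
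$$\Phi=\bigwedge_{i\in I}\ \bigvee_{\psi\in\Psi_i}\ \bigwedge_{c\in\psi}\ \bigvee_{x\in c}x .$$
A set $Y\subseteq X$ satisfies $\psi$ when it meets every clause of $\psi$. It satisfies conjunct $i$ when it satisfies some $\psi\in\Psi_i$, and it satisfies $\Phi$ when it satisfies every conjunct. Write $\mathsf{opt}(\Phi)$ for the least size of a satisfying set, or $\infty$ if there is none.

The *size* of $\Phi$ is the least $n\ge2$ that bounds each of the numbers of variables, conjuncts, distinct alternatives, and distinct clauses. Call a table *simple* when one service alone is sufficient and every other service is binary.

**Lemma 2.4 (Tables and formulas).** *The following can be computed in polynomial time.*

*(a) From a table of size $N$, a formula of size at most $N^2$ whose satisfying sets are exactly the explanatory sets.*

*(b) From a formula $\Phi$, a simple table $\mathcal T$ with $\mathsf{opt}(\Phi)\le\mathsf{opt}(\mathcal T)\le\mathsf{opt}(\Phi)+1$.*

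*Informally.* For every rejecting world there must be a reason such that every world lacking that reason is ruled out by some chosen service. These are the four levels of the formula, and tables can use all four without restriction.

### 2.3 Complexity Conventions

The parameter is an integer $k\ge1$. An algorithm is *fixed-parameter* when it runs in time $f(k)N^{O(1)}$ for a computable $f$. Hardness is under fixed-parameter many-one reductions, whose new parameter is bounded by a computable function of the old one. We use two standard facts [9; 10, Chapter 7].

- **(W1)** Let $t\ge2$ be even. Consider monotone formulas with $t$ alternating levels of conjunctions and disjunctions, starting with a conjunction. Deciding whether such a formula has a satisfying set of size at most $k$ is W[$t$]-complete. The case $t=2$ is Hitting Set, equivalently Set Cover.
- **(W2)** Deciding whether a finite relational structure satisfies a sentence $\exists x_1\cdots\exists x_\ell\,\forall y\,\varphi$, with $\varphi$ quantifier-free, is in W[2]. The parameter is the length of the sentence.

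For a bound $b(k,N)\ge k$, the problem $\mathsf{Gap}[b]$ takes a table and $k$. It asks to distinguish $\mathsf{opt}(\mathcal T)\le k$ from $\mathsf{opt}(\mathcal T)>b(k,N)$. An algorithm that finds an explanatory set of size at most $b(k,N)$ whenever $k$ services suffice solves $\mathsf{Gap}[b]$.

## 3 The Cost of Reporting a Reason

### 3.1 Exact and Constant-factor Selection

**Theorem 3.1 (Selecting explanatory observations).**

*(a) Deciding whether $\mathsf{opt}(\mathcal T)\le k$ is W[4]-complete.*

*(b) For every fixed integer $\gamma\ge1$, $\mathsf{Gap}[\gamma k]$ is W[4]-hard.*

*Both hardness statements hold for simple tables.*

*Informally.* For verdicts, [1] lists the pairs of worlds that the services must cover. Unless W[2] = W[4], no fixed-parameter reduction produces an equivalent covering problem for reasons, whatever objects it uses in place of pairs. Allowing a constant-factor loss does not help.

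The gap comes from making a solution commit to hash values of its members. A solution within a constant factor of the budget can afford only constantly many commitments for a typical hash function. A single conjunct then tests all those commitments together. This adapts a composition of Lin, Ren, Sun, and Wang [13] from the second level to the fourth.

**Proposition 3.2 (Binary observations).** *On tables in which every service is binary, deciding whether $\mathsf{opt}(\mathcal T)\le k$ is W[2]-complete.*

*Informally.* With $k$ binary services there are at most $2^k$ classes, so their reasons can be guessed together with the services. The one non-binary service in Theorem 3.1 therefore cannot be removed unless W[2] = W[4].

### 3.2 Larger Ratios

**Theorem 3.3 (Vanishing exponents, after Marx).** *Let $g:\mathbb N\to\mathbb N$ and $\varepsilon:\mathbb N\to\mathbb Q_{>0}$ be computable, with $g(k)\ge k$ and $\inf_k\varepsilon(k)=0$. Then $\mathsf{Gap}[g(k)N^{\varepsilon(k)}]$ is W[2]-hard, even for simple tables.*

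*Informally.* Unless FPT = W[2], the logarithmic guarantee for verdicts has no counterpart for reasons. Since $(\ln N)^j\le(jk)^jN^{1/k}$, the theorem excludes every fixed power of $\log N$, even multiplied by a computable function of $k$.

## 4 What a Selection Procedure Can Compute

Theorem 3.3 leaves room for hardness at some fixed positive exponent. The next theorem shows that every such exponent is achievable.

**Theorem 4.1 (Every positive exponent).** *For every $0<\varepsilon\le1$ there are an integer $C\ge2$ and deterministic algorithms with the following guarantees.*

*(a) Given a satisfiable formula $\Phi$ of size $n$, the first returns a satisfying set of size at most $C^{\mathsf{opt}(\Phi)}n^\varepsilon$, in time $n^{O(\varepsilon^{-3})}$.*

*(b) Given a table $\mathcal T$ of size $N$ that has an explanatory set, the second returns one of size at most $C^{\mathsf{opt}(\mathcal T)}N^\varepsilon$, in time $N^{O(\varepsilon^{-3})}$.*

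*Informally.* A clause containing a member of the optimum helps to locate that member. Guessing one clause for each member would cost $n^k$. The algorithm instead guesses a constant number of whole alternatives and keeps a small sample of clauses from each. For a suitable fraction of the conjuncts, these samples locate all members of the optimum well enough at the same time.

### 4.1 Nets and Samples

We use the usual greedy bound.

**(G)** Suppose there are at most $M$ targets, and for every nonempty set $J$ of targets some candidate covers at least $|J|/h$ of them. Repeatedly taking a candidate that covers the most uncovered targets finishes within $1+h\ln M$ steps.

Indeed, at most $Me^{-t/h}$ targets remain after $t$ steps. By averaging, the hypothesis holds when the candidates are the elements of a nonempty finite set and each target is a subset of density at least $1/h$.

Fix a formula $\Phi$ of size $n$, a budget $k\ge1$, and an integer $d\ge2$. Put
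$$\lambda=\lceil n^{1/d^2}\rceil,\qquad \theta=\lambda^d,\qquad\text{so that}\quad\theta^d=\lambda^{d^2}\ge n .$$
A *cell* is an intersection of at most $d$ clauses of $\Phi$, where the empty intersection is $X$. There are at most $(n+1)^d$ cells. A clause $c$ is *thin in* a cell $Z$ when $|c\cap Z|<|Z|/\theta$.

**Nets.** For a nonempty cell $Z$, use (G) to compute $\mathsf{Net}(Z)\subseteq Z$ that meets every clause of $\Phi$ not thin in $Z$. It has size at most $1+\theta\ln n$. Put $\mathsf{Net}(\emptyset)=\emptyset$.

**Samples.** For a set $\rho$ of clauses, a variable $x$, and a cell $Z$, put
$$\rho(x,Z)=\{c\in\rho\mid x\in c\text{ and }c\text{ is thin in }Z\}.$$
For nonempty $\rho$, use (G) to compute $\mathsf{Sample}(\rho)\subseteq\rho$ that meets every set $\rho(x,Z)$ of size at least $|\rho|/(k\lambda)$. It has size at most
$$D=1+k\lambda\ln\bigl(n(n+1)^d\bigr).$$
Put $\mathsf{Sample}(\emptyset)=\emptyset$. Ties in both constructions are broken by a fixed order.

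### 4.2 Rounds

For an alternative $\psi$ and $Y\subseteq X$, let $\mathsf{Rest}(\psi,Y)$ be the set of clauses of $\psi$ disjoint from $Y$. Given alternatives $\chi_1,\dots,\chi_d$, define
$$\mathsf{Round}(Y;\chi_1,\dots,\chi_d)=Y\cup\bigcup\mathsf{Net}(c_1\cap\dots\cap c_p).$$
The union ranges over $0\le p\le d$ and all choices of $c_q\in\mathsf{Sample}(\mathsf{Rest}(\chi_q,Y))$ for $1\le q\le p$. A round adds at most
$$B=(D+1)^d(1+\theta\ln n)$$
variables.

**Lemma 4.2 (Progress in one round).** *Let $K$ satisfy $\Phi$, with $|K|\le k$. For each $i\in I$, fix an alternative $\psi_i\in\Psi_i$ satisfied by $K$. For every $Y\subseteq X$ and nonempty $J\subseteq I$, there are alternatives $\chi_1,\dots,\chi_d$ of $\Phi$ and a set $J'\subseteq J$ with the following properties.*

*(a) $|J'|\ge2^{-kd}|J|$.*

*(b) Put $Y'=\mathsf{Round}(Y;\chi_1,\dots,\chi_d)$. For every $i\in J'$ with $\mathsf{Rest}(\psi_i,Y)\ne\emptyset$,*
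$$|\mathsf{Rest}(\psi_i,Y')|<|\mathsf{Rest}(\psi_i,Y)|/\lambda .$$

*Informally.* One correct round divides the number of unmet clauses by $\lambda$, for a $2^{-kd}$ fraction of the conjuncts. The number of alternatives to guess does not depend on $k$.

The algorithm enumerates all sequences of $d^3$ alternatives. Each sequence specifies $d^2$ consecutive rounds starting from $\emptyset$, and their result is a *candidate*. The algorithm greedily chooses candidates until every conjunct is satisfied by one of them, and returns their union.

### 4.3 The Threshold

**Corollary 4.3 (Achievable exponents).** *Assume FPT ≠ W[2], and let $\varepsilon:\mathbb N\to\mathbb Q_{>0}$ be computable. The following are equivalent.*

*(a) For some computable $g$ with $g(k)\ge k$, the problem $\mathsf{Gap}[g(k)N^{\varepsilon(k)}]$ has a fixed-parameter algorithm.*

*(b) $\inf_k\varepsilon(k)>0$.*

*Informally.* Any fixed power of the table size is achievable. An exponent that tends to zero is not, however slowly it does so.

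## 5 Related Work

**Observation selection.** The semantics, the common-reason condition, and the Set Cover characterisation of verdicts are due to Alglave and Cousot [1]. Yang [15] studies the same kind of condition for Horn abduction, where each observation class must admit a common explanation. That paper gives a three-way obstruction like the example of Section 2.1. It proves selection $\Sigma_4^{\mathrm P}$-complete for circuit-defined contexts and NP-complete for explicit tables. Its upper bound uses the quantifier pattern of Lemma 2.4(a). Theorem 3.1 shows that all four levels remain visible on explicit tables once the budget is the parameter.

**Decision tables.** If accepting worlds receive one extra label, explanatory sets are the tests of a decision table with many-valued decisions. Azad et al. [3] analyse greedy constructions of approximate tests for such tables. Bläsius et al. [4] prove W[2]- and W[3]-completeness for dependency detection in relational tables. Few application problems are known to be W[4]-complete. Chen and Zhang [5] give one from supply chains.

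**Monotone formulas.** Computing $\mathsf{opt}(\Phi)$ is the depth-four case of Minimum Monotone Satisfying Assignment [2]. Dinur and Safra [8] prove NP-hardness of approximation within $2^{\log^{1-o(1)}n}$ already at depth three. Chlamtáč, Makarychev, and Vakilian [6] obtain the ratio $\widetilde O(n^{1/3})$ at depth four. Their guarantee holds for every value of the optimum, and remains stronger than Theorem 4.1 when the optimum is large.

**Parameterised approximation.** Marx [14] uses perfect hashing to exclude fixed-parameter approximation at depth four, within any computable function of the optimum, unless FPT = W[2]. Guruswami et al. [11] study the parameterised approximability of these formulas further. We claim no novelty for the reduction to formulas in Theorem 3.3. Lin et al. [13] prove constant-factor W[2]-hardness for Set Cover. Theorem 3.1(b) takes from them the Reed–Solomon commitments and the testing of constant-length tuples of constraints. The nets and samples of Section 4 are $\epsilon$-nets [12], and repeated sampling of unmet constraints is reminiscent of Clarkson's algorithm [7]. To our knowledge, Lemma 4.2 and the resulting algorithm are new.

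## 6 Conclusion

Choosing observations for a verdict and choosing them for a reason are both NP-complete on explicit tables. With the budget as parameter, the first problem is W[2]-complete and the second is W[4]-complete. Unless FPT = W[2], the logarithmic guarantee for verdicts is also lost. In its place, every fixed positive power of the table size is achievable, up to a factor exponential in the budget.

Two questions remain open here. We prove W[4]-hardness only for constant ratios, and W[2]-hardness for the larger ratios of Theorem 3.3. We also do not know whether $N^\varepsilon$ in Theorem 4.1 can be replaced by $|S|^\varepsilon$ times a power of $\log N$.

---

# Auxiliary material

## A Proofs

**Proof of Lemma 2.2 on realisation.** We use the notation of [1]. Take the worlds, services, and observations from the table, and let the supplied world set be all of $R$. Let $\mathcal C=\bigcup_w\mathsf{Why}(w)$. The claims are the members of $\mathcal C$ and fresh negations of them. There are no rules.

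The trace is $e_1e_2$, a check followed by an edit. The proposed event $e$ has message $m_{\mathsf{noClaim}}$, actuation $m_\bot$, witness field $\{e_1\}$, and a selected context. Put $\mathsf{interp}(e_1)=\mathcal C$, and interpret every other event and every world by $\emptyset$. Let $\mathsf{Requires}$, $\mathsf{NeedsWitness}$, and $\mathsf{RequiredAuthority}$ be empty, and let $\mathsf{ActuationClause}$ and $\mathsf{AllowedEvent}$ always hold. Finally, set
$$\mathsf{Invalidates}(e_1e_2,w,e_2,e_1,c)\iff c\in\mathsf{Why}(w),$$
with $\mathsf{Invalidates}$ false on all other arguments.

The validity, required-claim, authority, and actuation checks pass in every world. The only citation resolves. The witness claims are exactly $\mathcal C$, and each has $e_1$ as its only trace witness. That witness is stale for $c$ at $w$ exactly when $c\in\mathsf{Why}(w)$. The reasons at $w$ are therefore the pairs $(\mathsf{WitnessCheck},\mathsf{stale}(c,e_2))$ with $c\in\mathsf{Why}(w)$. ∎

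**Proof of Lemma 2.4 on tables and formulas.**

(a) Take $X=S$, and let $\Delta(w,w')$ be the set of services that distinguish $w$ from $w'$. There is one conjunct for each rejecting world $w$. For each $\pi\in\mathsf{Why}(w)$, it has the alternative
$$\{\Delta(w,w')\mid w'\in R,\ \pi\notin\mathsf{Why}(w')\}.$$
A set $G$ satisfies this alternative exactly when $\pi$ holds throughout the $G$-class of $w$. Hence $G$ satisfies the formula exactly when it is explanatory. There are at most $N$ variables, conjuncts, and alternatives, and at most $N^2$ distinct clauses.

(b) The table has an accepting world $w_+$ and a world $w_i$ for each $i\in I$. It also has a *clause world* $w_{i,\psi,c}$ for each $i\in I$, $\psi\in\Psi_i$, and $c\in\psi$. The reasons are the alternatives of $\Phi$ and a fresh symbol $*$:
$$\mathsf{Why}(w_i)=\Psi_i,\qquad\mathsf{Why}(w_{i,\psi,c})=(\Psi_i\setminus\{\psi\})\cup\{*\}.$$

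The services are the variables and one more service $a_0$. The service $a_0$ returns $i$ at $w_i$ and at each $w_{i,\psi,c}$, and a fresh value at $w_+$. A variable $x$ returns $1$ at $w_{i,\psi,c}$ when $x\in c$, and $0$ in every other case. Only $w_+$ is accepting, so $\{a_0\}$ is sufficient and the table is simple.

Let $Y\subseteq X$ and $G=Y\cup\{a_0\}$. The $G$-class of $w_i$ is
$$\{w_i\}\cup\{w_{i,\psi,c}\mid \psi\in\Psi_i,\ c\in\psi,\ c\cap Y=\emptyset\}.$$
A reason common to this class must be some $\psi\in\Psi_i$. Such a $\psi$ is common exactly when the class contains no $w_{i,\psi,c}$, that is, when $Y$ satisfies $\psi$. Every other class is either $\{w_+\}$ or consists of clause worlds, which share $*$.

Thus $Y\cup\{a_0\}$ is explanatory exactly when $Y$ satisfies $\Phi$. By (a), adding $a_0$ to an explanatory set leaves it explanatory. Both inequalities follow. ∎

The two lower bounds use the same hash family. Write $[h]=\{1,\dots,h\}$.

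**Lemma A.1 (Hash restrictions).** *Let $k,h\ge1$, and let $p$ be a prime with $p\ge h$ and $p^k\ge|X|$. In time polynomial in $p^k$ one can construct sets $X_{u,T}\subseteq X$, for $u\in[h]$ and $T\in\mathbb F_p^k$, with the following properties.*

*(i) If $K\subseteq X$ and $|K|\le k$, then for every $u$ there is a $T$ with $K\subseteq X_{u,T}$.*

*(ii) For every $Y\subseteq X$, all but at most $(k-1)\binom{|Y|}2$ values of $u$ satisfy $|Y\cap X_{u,T}|\le k$ for every $T$.*

**Proof.** Identify the variables with distinct polynomials of degree less than $k$ over $\mathbb F_p$. Regard the members of $[h]$ as distinct field elements. Let $X_{u,T}$ contain the variables $x$ for which $x(u)$ is an entry of $T$.

For (i), list in $T$ the values $x(u)$ for $x\in K$, padding arbitrarily. For (ii), two distinct variables agree at no more than $k-1$ points. So, outside at most $(k-1)\binom{|Y|}2$ values of $u$, evaluation at $u$ is injective on $Y$. Each entry of $T$ then accounts for at most one member of $Y$. ∎

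For an alternative $\psi$ and $V\subseteq X$, put $\psi[V]=\{c\cap V\mid c\in\psi\}$. A set $Y$ satisfies $\psi[V]$ exactly when $Y\cap V$ satisfies $\psi$.

**Proof of Theorem 3.1 on selecting explanatory observations.** Membership in W[4] follows from Lemma 2.4(a) and (W1). Hardness in (a) is the case $\gamma=1$ of (b). For (b), we reduce from deciding $\mathsf{opt}(\Phi)\le k$, which is W[4]-hard by (W1).

*Construction.* Let $\Phi$ have size $n$. Put
$$r=6\gamma,\qquad b=9\gamma^2k^2,\qquad h=bk,\qquad M=\max(h,\lceil n^{1/k}\rceil).$$
Choose a prime $p$ with $M\le p\le2M$, and apply Lemma A.1.

The variables of the new formula $\Phi'$ are $b$ disjoint copies $X^1,\dots,X^b$ of $X$, together with a variable $y_{u,T}$ for each $u\in[h]$ and $T\in\mathbb F_p^k$. A superscript $\beta$ on an alternative denotes its copy over $X^\beta$.

There is one conjunct for each
$$(\beta,u,i_1,\dots,i_r)\in[b]\times[h]\times I^r .$$
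Its alternatives are
$$\bigl\{\{y_{u,T}\}\bigr\}\ \cup\ \psi_1[X_{u,T}]^\beta\ \cup\dots\cup\ \psi_r[X_{u,T}]^\beta ,\tag{1}$$
for all $T\in\mathbb F_p^k$ and all $\psi_1\in\Psi_{i_1},\dots,\psi_r\in\Psi_{i_r}$.

We have $p^k\le(2h)^k+4^kn$, and $r$ is a constant. Hence $\Phi'$ is constructed in time $f(k)n^{O(\gamma)}$ for a computable $f$.

*Completeness.* Suppose that $K$ satisfies $\Phi$ and $|K|\le k$. For each $u$, choose $T_u$ with $K\subseteq X_{u,T_u}$. Take all $b$ copies of $K$ and the $h$ variables $y_{u,T_u}$. In any conjunct, this set satisfies (1) when $T=T_u$ and each $\psi_s$ is chosen to be satisfied by $K$. Thus $\mathsf{opt}(\Phi')\le bk+h=2h$.

*Soundness.* Suppose that $\mathsf{opt}(\Phi)>k$, and let $Y$ be any set of at most $3\gamma h$ variables of $\Phi'$. Some copy $X^\beta$ contains at most $3\gamma h/b=3\gamma k$ members of $Y$. Let $Y_0\subseteq X$ be the corresponding set.

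The number of values of $u$ that are exceptional for $Y_0$ in Lemma A.1(ii) is at most
$$(k-1)\binom{3\gamma k}2<\frac{9\gamma^2k^3}2=\frac h2 .$$
Also, fewer than $h/2$ values of $u$ have more than $r$ variables $y_{u,T}$ in $Y$, since otherwise $|Y|>rh/2=3\gamma h$. Fix a value $u$ of neither kind.

Let $T_1,\dots,T_{r'}$, with $r'\le r$, be the tuples for which $y_{u,T}\in Y$. Each set $Y_0\cap X_{u,T_s}$ has at most $k$ members, so it fails some conjunct $i_s$ of $\Phi$. Choose $i_{r'+1},\dots,i_r$ arbitrarily. This is possible because $\mathsf{opt}(\Phi)>k$ implies $I\ne\emptyset$.

Consider the conjunct $(\beta,u,i_1,\dots,i_r)$ of $\Phi'$. If $Y$ satisfied one of its alternatives (1), the unit clause would force $T=T_s$ for some $s\le r'$. Then $Y_0\cap X_{u,T_s}$ would satisfy $\psi_s\in\Psi_{i_s}$, contrary to the choice of $i_s$. Hence $\mathsf{opt}(\Phi')>3\gamma h$.

*The table.* Apply Lemma 2.4(b) to $\Phi'$, and put $k'=2h+1$. If $\mathsf{opt}(\Phi)\le k$, then $\mathsf{opt}(\mathcal T)\le k'$. Otherwise $\mathsf{opt}(\mathcal T)>3\gamma h\ge\gamma k'$. ∎

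**Proof of Proposition 3.2 on binary observations.** Introduce a label $\mathsf{ok}$ that holds exactly at the accepting worlds, and regard the reasons as labels too. A set $G$ is explanatory exactly when each $G$-class has a label that holds throughout it.

Assume $S\ne\emptyset$, as the other case is immediate. Then $\mathsf{opt}(\mathcal T)\le k$ exactly when there are services $a_1,\dots,a_k$, not necessarily distinct, and labels $\pi_o$ for $o\in\{0,1\}^k$, such that every world $w$ satisfies
$$\bigwedge_{o\in\{0,1\}^k}\Bigl(\Bigl(\bigwedge_{s=1}^k\mathsf{observation}(a_s,w)=o_s\Bigr)\Rightarrow\pi_o\text{ holds at }w\Bigr).$$
Represent the table by unary relations for services, labels, and worlds, and binary relations for "returns 1 at" and "holds at". The condition is then a sentence of the form in (W2), whose length depends only on $k$. This proves membership.

For hardness we use the reduction of [1]. Given a Set Cover instance, take one service per set, one accepting world per element, and one rejecting world with a single reason. A service returns $1$ exactly at the worlds of its elements. A set of services is explanatory exactly when it separates the rejecting world from every other world, that is, when it is a cover. ∎

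**Proof of Theorem 3.3 on vanishing exponents.** We reduce from Hitting Set. Let $\psi$ be a set of at most $n$ clauses over at most $n$ variables. The question is whether some set of size at most $k$ satisfies $\psi$.

Let $L\ge\max(2k,\lceil n^{1/k}\rceil)$ be an integer, to be fixed below. Put $h=kL^2$ and choose a prime $p$ with $h\le p\le2h$. Then $L\le p\le L^3$ and $n\le L^k\le p^k$, so Lemma A.1 applies. Define
$$\Phi=\bigwedge_{u\in[h]}\ \bigvee_{T\in\mathbb F_p^k}\psi[X_{u,T}].$$

A set of size at most $k$ that satisfies $\psi$ also satisfies $\Phi$, by Lemma A.1(i). Conversely, suppose that $Y$ satisfies $\Phi$ and $|Y|\le L$. Since $h>(k-1)\binom L2$, some $u$ is not exceptional for $Y$. For a suitable $T$, the set $Y\cap X_{u,T}$ then satisfies $\psi$ and has size at most $k$.

Let $\mathcal T$ be the table given by Lemma 2.4(b). A yes-instance gives $\mathsf{opt}(\mathcal T)\le k+1$, and a no-instance gives $\mathsf{opt}(\mathcal T)>L$. The formula has size at most $hp^kn\le L^{7k}$. Hence the table is built in time $L^{O(k)}$ and has size $N\le L^{c_0k}$, for an absolute integer constant $c_0$.

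Find the least $k'\ge k+1$ with $\varepsilon(k')\le1/(2c_0k)$. It exists because $\varepsilon$ is positive with infimum zero, and it is computable from $k$. Now fix
$$L=\max\bigl(2k,\ \lceil n^{1/k}\rceil,\ g(k')^2\bigr).$$
Then $g(k')N^{\varepsilon(k')}\le\sqrt L\cdot\sqrt L=L$. So $(\mathcal T,k')$ is an instance of the gap problem with the required answer. Finally, $\lceil n^{1/k}\rceil^k\le2^kn$, so the construction takes time $f(k)n^{O(1)}$ for a computable $f$. ∎

**Proof of Lemma 4.2 on progress in one round.** Write
$$\rho_i=\mathsf{Rest}(\psi_i,Y),\qquad\sigma_i=\mathsf{Sample}(\rho_i).$$
We construct chains
$$J=J_0\supseteq J_1\supseteq\dots\supseteq J_d,\qquad K=K_0\supseteq K_1\supseteq\dots\supseteq K_d,$$
and a cell $Z_p(x)$ containing $x$ for each $x\in K_p$. Start with $Z_0(x)=X$.

*Construction.* At stage $p=1,\dots,d$, define the *type* of $i\in J_{p-1}$ to be
$$\{x\in K_{p-1}\mid\sigma_i(x,Z_{p-1}(x))\ne\emptyset\}.$$
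Let $K_p$ be a most frequent type, and let $J_p$ be the set of indices in $J_{p-1}$ of that type. There are at most $2^k$ types, so $|J_p|\ge2^{-k}|J_{p-1}|>0$.

Choose any $i_p\in J_p$ and put $\chi_p=\psi_{i_p}$. For each $x\in K_p$, choose a clause $c\in\sigma_{i_p}(x,Z_{p-1}(x))$ and put $Z_p(x)=Z_{p-1}(x)\cap c$. This clause contains $x$ and is thin in $Z_{p-1}(x)$. Therefore
$$x\in Z_p(x),\qquad|Z_p(x)|<|Z_{p-1}(x)|/\theta .\tag{2}$$
Put $J'=J_d$. This proves (a).

*Every member of $K$ leaves the chain.* If $x\in K_d$, then (2) gives $1\le|Z_d(x)|<n/\theta^d\le1$, which is impossible. So each $x\in K$ has a unique stage $p$ with $x\in K_{p-1}\setminus K_p$. Put $Z(x)=Z_{p-1}(x)$ for that stage.

The cell $Z(x)$ is nonempty. It has the form $c_1\cap\dots\cap c_{p-1}$, with $c_q\in\sigma_{i_q}=\mathsf{Sample}(\mathsf{Rest}(\chi_q,Y))$. By the definition of a round,
$$\mathsf{Net}(Z(x))\subseteq Y'.\tag{3}$$

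*Counting unmet clauses.* Let $i\in J'$ with $\rho_i\ne\emptyset$. Then $K\ne\emptyset$, because $K$ satisfies $\psi_i$. Let $x\in K$, with stage $p$ as above. Since $i\in J_p$, its type at that stage is $K_p$, which omits $x$. Thus $\sigma_i$ does not meet $\rho_i(x,Z(x))$. By the definition of a sample,
$$|\rho_i(x,Z(x))|<\frac{|\rho_i|}{k\lambda}.\tag{4}$$

Now let $c\in\mathsf{Rest}(\psi_i,Y')$. Since $Y\subseteq Y'$, we have $c\in\rho_i$. Since $K$ satisfies $\psi_i$, the clause $c$ contains some $x\in K$. By (3), it misses $\mathsf{Net}(Z(x))$, so it is thin in $Z(x)$. Hence
$$\mathsf{Rest}(\psi_i,Y')\subseteq\bigcup_{x\in K}\rho_i(x,Z(x)).$$
Summing (4) over the at most $k$ members of $K$ proves (b). ∎

**Proof of Theorem 4.1 on every positive exponent.**

(a) If $\emptyset$ satisfies $\Phi$, return it. Otherwise put $d=\lceil3/\varepsilon\rceil$ and run the algorithm of Section 4.2 for each $k=1,\dots,|X|$. Discard a run if some conjunct is satisfied by none of its candidates. Return the smallest output of the remaining runs. Every such output satisfies $\Phi$ by monotonicity.

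*Running time.* Each net or sample is computed in time $n^{O(d)}$. A round uses at most $(n+1)^d$ nets, since a sample contains at most $n$ clauses. There are at most $n^{d^3}$ sequences of alternatives. The total time is therefore $n^{O(d^3)}$.

*Coverage.* Consider the run with $k=\mathsf{opt}(\Phi)$. Fix an optimal $K$ and alternatives $\psi_i$ as in Lemma 4.2. Let $J\subseteq I$ be nonempty. Apply that lemma $d^2$ times, starting from $(\emptyset,J)$ and continuing each time with the pair $(Y',J')$ it returns. This gives a candidate $Y^*$ and a set $J^*\subseteq J$ with
$$|J^*|\ge2^{-kd^3}|J| .$$

Let $i\in J^*$. If $\mathsf{Rest}(\psi_i,\cdot)$ is empty before some round, it stays empty. Otherwise the inequality of the lemma applies in every round, and
$$|\mathsf{Rest}(\psi_i,Y^*)|<n/\lambda^{d^2}\le1 .$$
In both cases $Y^*$ satisfies $\psi_i$, and hence conjunct $i$. The hypothesis of (G) thus holds with $h=2^{kd^3}$. So the run is not discarded, and it chooses at most $1+2^{kd^3}\ln n$ candidates.

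*Size.* Each candidate has at most $d^2B$ members. We have $\lambda\le2n^{1/d^2}$ and $D=O_d(k\lambda\log n)$, so
$$B=O_d\bigl(k^d\lambda^{2d}\log^{d+1}n\bigr)=O_d\bigl(k^dn^{2/d}\log^{d+1}n\bigr).$$
The output therefore has size
$$O_d\bigl(2^{kd^3}k^d\,n^{2/d}\log^{d+2}n\bigr).$$
Since $\log^{d+2}n=O_d(n^{1/d})$, $3/d\le\varepsilon$, and $k\ge1$, this is at most $C^kn^\varepsilon$ for a constant $C$ depending only on $\varepsilon$.

(b) Apply (a), with $\varepsilon/2$, to the formula of Lemma 2.4(a), whose size is at most $N^2$. Take the larger of the two constants for $C$. ∎

**Proof of Corollary 4.3 on achievable exponents.** If $\inf_k\varepsilon(k)=0$, Theorem 3.3 and the assumption FPT ≠ W[2] exclude (a).

Otherwise fix a rational $\varepsilon_0$ with $0<\varepsilon_0\le\min(1,\inf_k\varepsilon(k))$. Take $C$ from Theorem 4.1 for $\varepsilon_0$, and put $g(k)=C^k$. Given $(\mathcal T,k)$, answer no if $S$ is not explanatory. Otherwise run the algorithm of Theorem 4.1(b), and answer yes exactly when its output has size at most $C^kN^{\varepsilon_0}$.

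If $\mathsf{opt}(\mathcal T)\le k$, the answer is yes. If $\mathsf{opt}(\mathcal T)>g(k)N^{\varepsilon(k)}\ge C^kN^{\varepsilon_0}$, the answer is no. The procedure is fixed-parameter, which proves (a). ∎
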